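\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\smin}{s_{\min}}

\title{Front-Descent Algorithms with $\cO(1/\epsilon)$ Complexity\\ and Linear Convergence to the Whole Pareto Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study descent methods that approximate the Pareto set of a smooth problem with $m$ objectives by a list of nondominated points. Lapucci, Mansueto and Pucci proved that Front Descent makes all points of the list $\epsilon$-stationary within $\cO(\epsilon^{-m})$ iterations. We first show that the exponent $m$ is exact for their scheme. We then change the way the scheme uses its search directions and obtain the bound $\cO(\epsilon^{-1})$, under the same hypotheses on the problem and without their assumption on the processing order. For strongly convex objectives, and more generally under a Polyak--{\L}ojasiewicz condition that allows nonconvex problems, the bound becomes $\cO(\log(1/\epsilon))$ and the lists converge linearly to the whole Pareto front. This holds for every $m$, with no rank or strict complementarity assumption. With a slower schedule, the lists also have the optimal order of cardinality. The main tool is a combinatorial lemma on partial steepest descent directions, which gives multiplicative hypervolume gains in place of additive ones.
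\end{abstract}

\section{Introduction}
This paper deals with the unconstrained \emph{multi-objective optimization} problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\;F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
with $m\ge2$ continuously differentiable objectives. Its solutions usually form a continuum of trade-offs, and the aim is to approximate all of them by a finite set.

For a single solution, the complexity of descent methods is well understood. Multi-objective steepest descent \cite{FS} has the same rates as the scalar gradient method in the nonconvex, convex and strongly convex cases \cite{FVV}. In particular, it brings the stationarity measure $|\theta|$, which is half a squared gradient norm, below $\epsilon$ in $\cO(\epsilon^{-1})$ iterations.

The known bounds are much weaker for methods that update a list of points. Building on \cite{CLLS,LM}, Lapucci, Mansueto and Pucci \cite{LMP} introduced the \emph{Front Descent} (FD) framework. They proved that its lists become stationary as a whole, and that $\cO(\epsilon^{-m})$ iterations suffice to have $|\theta|<\epsilon$ at every point. The exponent comes from a hypervolume argument that goes back to \cite{CDGR}. The dependence on $m$ persists in later work. The same order is obtained for derivative-free methods in \cite{LL}, and models of order $p$ give $\cO(\epsilon^{-m(p+1)/(2p)})$ on our scale \cite{CDLL}. Asymptotic results for a nonmonotone, bound-constrained version of FD are in \cite{Man}.

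These results do not bound the distance between the list and the whole front, and the spreading ability of FD is raised as an open question in \cite{LMP}. Approximation of the whole front has been analyzed for other kinds of methods, such as stochastic search with archives \cite{SLCDT}, path-following over a grid of weights \cite{BDK} and bi-objective curve tracing \cite{LAC}.

In this work we show that a list method using only the directions of FD attains the rates of the gradient method, for every $m$. Some change to the scheme is necessary: we prove that FD can need $\Omega(\epsilon^{-m})$ iterations, even with one variable. Our variant, \emph{Sweeping Front Descent} (SFD), processes every point of the list, tries all exploration steps down to a prescribed length, and may suspend exploration for a while.

The main result is Theorem~\ref{thm:main}. In the nonconvex setting of \cite{LMP}, SFD makes the whole list $\epsilon$-stationary in $\cO(\epsilon^{-1})$ iterations, with a constant independent of $m$ and $n$. Within the same order of iterations, it generates an $\epsilon$-stationary point of the Chebyshev scalarization for every reference point. Under a Polyak--{\L}ojasiewicz condition, which covers strongly convex objectives and their smooth increasing transformations, the stationarity measure, the hypervolume gap and the error in covering the front all converge \emph{linearly}. Under the same condition, accuracy $\epsilon$ can be reached with $\cO(\epsilon^{1-m})$ points, which is optimal, and $\cO(\epsilon^{1-m}\log^3(1/\epsilon))$ evaluations in total.

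The first of these bounds follows from a simple scheduling argument. The others rest on a new fact about partial steepest descent directions (Lemma~\ref{lem:balanced}): however badly the gradients are conditioned, one of these directions multiplies the hypervolume of a point, relative to a suitable reference point, by a fixed factor. We exploit this through a potential function modeled on those of Huard \cite{Hua} and Karmarkar \cite{Kar}.

Section~\ref{sec:prelim} collects the background and the quality measures. Section~\ref{sec:lower} determines the worst case of FD. We describe SFD in Section~\ref{sec:sfd} and analyze it in Section~\ref{sec:conv}, first over one iteration and then along the sequence of sets. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts and assumptions}
Vector inequalities are componentwise, $\one$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm. A point $x$ \emph{dominates} $x'$ if $F(x)\le F(x')$ and $F(x)\ne F(x')$. The \emph{Pareto set} $\mathcal P$ consists of the points that no point dominates. We call a set \emph{stable} if none of its points dominates another.

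For nonempty $I\subseteq\{1,\ldots,m\}$, the \emph{partial steepest descent direction} $v^I(x)$ is the minimizer of $\max_{j\in I}\nabla f_j(x)^\top d+\frac12\|d\|^2$ over $d\in\R^n$. By duality \cite{FS}, $-v^I(x)$ is the element of least norm in the convex hull of the gradients indexed by $I$. Thus
\begin{equation}\label{eq:dual}
-v^I(x)\in\operatorname{conv}\{\nabla f_j(x): j\in I\},\qquad \nabla f_j(x)^\top v^I(x)\le-\|v^I(x)\|^2\quad(j\in I).
\end{equation}
We write $v(x)$ when $I=\{1,\ldots,m\}$. For a point $x$ and a finite set $X$, let
\[
\mathcal D(x,d)=\max_j\nabla f_j(x)^\top d,\qquad \theta(x)=-\tfrac12\|v(x)\|^2,\qquad \Theta(X)=\min_{x\in X}\theta(x).
\]
We use the hypotheses of the complexity theorem of \cite{LMP}. They are in force throughout, unless stated otherwise.

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item The initial set $X^0$ is finite and stable, and it contains a point $x_0$ for which $\cL=\bigcup_j\{x: f_j(x)\le f_j(x_0)\}$ is compact.
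\item Each $\nabla f_j$ is Lipschitz continuous with constant $L$.
\end{enumerate}
\end{assumption}

With $\alpha_0>0$ denoting the initial stepsize of the line searches, we set
\[
R=\max_j\Big(\max_{\cL}f_j-\min_{\cL}f_j\Big),\quad G=\max\Big\{1,\max_j\max_{\cL}\|\nabla f_j\|\Big\},\quad \bar L=\max\{1,L,1/\alpha_0\}.
\]
For $\rho>0$, we cover $F(\cL)$ by a grid of half-open cubes of side $\rho$, with at most $1+R/\rho$ cubes along each axis. We call these cubes \emph{$\rho$-cells}.

\subsection{Front Descent}\label{sec:fd}
Fix $\delta,\gamma\in(0,1)$, constants $0<c_1\le1\le c_2$ and thresholds $\sigma_k\ge0$. The \emph{refined point} $z$ of $x$ at iteration $k$ is defined as follows. If $\theta(x)\ge-\sigma_k$, then $z=x$. Otherwise, one picks a direction $d$ with
\begin{equation}\label{eq:sdr}
\mathcal D(x,d)\le-c_1\|v(x)\|^2,\qquad \|d\|\le c_2\|v(x)\|,
\end{equation}
and sets $z=x+\alpha d$. Here $\alpha$ is the largest of the numbers $\alpha_0\delta^h$, $h=0,1,\ldots$, such that $F(x+\alpha d)\le F(x)+\gamma\alpha\mathcal D(x,d)\one$. Condition \eqref{eq:sdr} holds for $d=v(x)$ and for the safeguarded Newton-type and Barzilai--Borwein directions of \cite{LMP}.

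Iteration $k$ of FD starts from the working list $\hat X=X^k$ and scans the points of $X^k$, skipping those already deleted from $\hat X$. For each scanned point, it adds the refined point $z$ to $\hat X$. It then \emph{explores} along each nonzero $v^I(z)$ with $I$ a proper subset, provided that $z$ is still in $\hat X$. To do so, it adds the first of the points $w=z+\alpha_0\delta^hv^I(z)$, $h=0,1,\ldots$, for which no $x'\in\hat X$ has $F(x')\le F(w)$. Dominated points are deleted after every addition, and the final list is $X^{k+1}$.

The result we improve is the following. It is not used in our proofs.

\begin{theorem}[{\cite[Section 5.2]{LMP}}]\label{thm:old}
Suppose that each iteration of FD first processes a minimizer of $\theta$ over $X^k$. Under Assumption~\ref{ass}(a), $\Theta(X^k)\ge-\sigma$ for all large $k$ if $\sigma_k\equiv\sigma>0$, and $\Theta(X^k)\to0$ if $\sigma_k\to0$. If Assumption~\ref{ass}(b) also holds and $\sigma_k<\epsilon$ for all $k$, then $\Theta(X^k)\le-\epsilon$ for at most $\cO(\epsilon^{-m})$ iterations.
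\end{theorem}

\subsection{Reference points and the quality of a set}
For $y\in\R^m$, define the \emph{Chebyshev scalarization} and its optimality gap by
\[
\psi_y(x)=\max_j\,(f_j(x)-y_j),\qquad \Delta_y(x)=\psi_y(x)-\min_{\R^n}\psi_y.
\]
Since $F(x)>F(x_0)$ outside $\cL$, the minimum is attained at some $x_y\in\cL$, and $0\le\Delta_y\le R$ on $\cL$. Stationarity for $\psi_y$ is measured by the classical optimality function of minimax problems \cite{Pol},
\begin{equation}\label{eq:thetay}
\theta_y(x)=\min_{d\in\R^n}\;\max_j\big\{f_j(x)-y_j-\psi_y(x)+\nabla f_j(x)^\top d\big\}+\tfrac12\|d\|^2\;\le0.
\end{equation}
We have $\theta_{F(x)}(x)=\theta(x)$. Adding a multiple of $\one$ to $y$ changes neither $\theta_y$ nor $\Delta_y$.

The error of a finite set $X$ in covering the front is the additive epsilon indicator \cite{ZTLFG},
\begin{equation}\label{eq:E}
E(X)=\sup_{x'\in\R^n}\min_{x\in X}\max_j\,(f_j(x)-f_j(x'))=\sup_{y\in\R^m}\min_{x\in X}\Delta_y(x).
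\end{equation}
The two expressions agree: take $y=F(x')$ for one inequality and $x'=x_y$ for the other. Finally, let $\bar\zeta_j=\max_\cL f_j$. The \emph{hypervolume} $V(X)$ of $X\subseteq\cL$ is the measure of $\Lambda(X)=\bigcup_{x\in X}[F(x),\bar\zeta]$, and $V^*=V(\cL)$. The next lemma shows that $E$ controls the other measures.

\begin{lemma}\label{lem:E}
We have $|\theta_y(x)|\le\bar L\Delta_y(x)$ for all $x$ and $y$. If $X\subseteq\cL$ is finite and stable, then
\[
|\Theta(X)|\le\bar L\,E(X),\qquad V^*-V(X)\le mR^{m-1}E(X).
\]
If, in addition, all $f_j$ are strongly convex with modulus $\lambda>0$, the Hausdorff distance between $X$ and $\mathcal P$ is at most $\sqrt{2E(X)/\lambda}$.
\end{lemma}
\begin{proof}
Let $d$ solve \eqref{eq:thetay} and let $\alpha=1/\bar L\le1$. Since $f_j(x)-y_j-\psi_y(x)\le0$, the descent lemma gives
\[
f_j(x+\alpha d)-y_j-\psi_y(x)\le\alpha\big(f_j(x)-y_j-\psi_y(x)+\nabla f_j(x)^\top d+\tfrac12\|d\|^2\big)\le\alpha\theta_y(x)
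\]
for all $j$, which proves the first claim. By stability, each $x\in X$ minimizes $\psi_{F(x)}$ over $X$. Hence $\Delta_{F(x)}(x)\le E(X)$, and the bound on $\Theta$ follows.

If $w\in\Lambda(\cL)$ and $w+E(X)\one\le\bar\zeta$, then $w+E(X)\one\in\Lambda(X)$. The remaining points of $\Lambda(\cL)$ lie in $m$ slabs, each of volume at most $R^{m-1}E(X)$. This bounds the hypervolume gap.

In the strongly convex case, $x_y$ is unique, so it belongs to $\mathcal P$, and $\frac\lambda2\|x-x_y\|^2\le\Delta_y(x)$. Taking $y=F(x)$ bounds the distance from $x\in X$ to $\mathcal P$. For $x^*\in\mathcal P$, taking $y=F(x^*)$ gives $x_y=x^*$ and bounds the distance from $x^*$ to $X$.
\end{proof}

Rates for $E$ will depend on a growth condition of {\L}ojasiewicz type. Its case $p=1$ is a Polyak--{\L}ojasiewicz inequality for the scalarizations.

\begin{definition}
Problem \eqref{eq:prob} has \emph{growth exponent} $p\ge1$ if there is $\mu>0$ such that $|\theta_y(x)|\ge\mu\Delta_y(x)^p$ for all $x\in\cL$ and $y\in\R^m$. Decreasing $\mu$ if necessary, we always take $\mu R^{p-1}\le1$.
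\end{definition}

\begin{lemma}\label{lem:growth}
Let $f_j=\kappa_j\circ\tilde f_j$, where $\kappa_j\in C^1(\R)$, $\kappa_j'>0$, and $\tilde f_j$ is differentiable and convex. Then the problem has growth exponent $2$. If all $\tilde f_j$ are strongly convex, it has growth exponent $1$.
\end{lemma}
\begin{proof}
Let $\lambda\ge0$ be a common convexity modulus of the $\tilde f_j$. Let $0<a\le\kappa_j'\le b$ on an interval containing all the sets $\tilde f_j(\cL)$. Fix $y$ and $x\in\cL$ with $\Delta=\Delta_y(x)>0$, and put $d=x_y-x$ and $\ell_j=\psi_y(x)+y_j-f_j(x)\ge0$. Then $f_j(x)-f_j(x_y)\ge\Delta-\ell_j$. By convexity and the mean value theorem, there are $\eta_j\in[a/b,b/a]$ with
\[
\nabla f_j(x)^\top d\le-\eta_j\big(f_j(x)-f_j(x_y)\big)-\tfrac{a\lambda}2\|d\|^2\le-\eta_j(\Delta-\ell_j)-\tfrac{a\lambda}2\|d\|^2.
\]
For $0\le\beta\le a/b$ we have $\beta\eta_j\le1$, so testing \eqref{eq:thetay} with $\beta d$ gives
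\[
\theta_y(x)\le-\beta\tfrac ab\Delta+\tfrac\beta2(\beta-a\lambda)\|d\|^2.
\]
Taking $\beta=\frac ab\Delta/\max\{R,(\operatorname{diam}\cL)^2\}$ gives exponent $2$. If $\lambda>0$, taking $\beta=\min\{a/b,a\lambda\}$ gives exponent $1$.
\end{proof}

For instance, the nonconvex Fonseca--Fleming objectives $f_j(x)=1-\exp(-\|x-a_j\|^2)$ have growth exponent $1$.

\section{Characterization of the Worst Case of Front Descent}\label{sec:lower}
We first show that no better analysis of FD can lower the exponent in Theorem~\ref{thm:old}. The idea is to make exploration visit the cells of a grid in the objective space one at a time.

\begin{proposition}\label{prop:lower}
Let $N\ge2$ be an integer and $\epsilon=1/(2N)$. There is an instance with $n=1$, $L\le24$ and $R\le8m$ with the following property. FD with $\alpha_0=1$, $\sigma_k\equiv0$ and $d=v(x)$ has a run that obeys the ordering rule of Theorem~\ref{thm:old} and satisfies $\Theta(X^k)=-\epsilon$ for all $k<(2\epsilon)^{-m}$.
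\end{proposition}
\begin{proof}
Take a path with unit steps that starts at $0$ and visits each point $a$ of $\{0,\ldots,N-1\}^{m-1}$ once. For $\ell=0,\ldots,N-1$, list the vectors $(a,-\ell-\one^\top a)$, following the path forward for even $\ell$ and backward for odd $\ell$. This gives distinct points $P_0=0,P_1,\ldots,P_T\in\mathbb Z^m$, where $T=N^m-1$ and $\|P_k\|_\infty\le m(N-1)$. Each difference $P_{k+1}-P_k$ has entries in $\{-1,0,1\}$, at least one of which is $-1$. The coordinate sums are nonincreasing, so
\begin{equation}\label{eq:bad}
\text{for } i<k,\ \text{some coordinate of } P_k-P_i \text{ is at most } -1.
\end{equation}
Let $S(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define
\[
F(x)=-x\one+2\sum_{k=0}^{T-1}(P_{k+1}-P_k+\one)\,S(x-2k-1)+\tfrac12\max\{0,x-2T\}^2\one,
\]
and let $X^0=\{0\}$. The derivatives are $24$-Lipschitz, and $F(2k)=2P_k$ for $0\le k\le T$.

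On $(-\infty,2T]$ we have $\min_jf_j'=-1$, and all derivatives equal $-1$ at the integers. Hence $0\le v\le1$ and $v^I\le1$ on this half-line, with $v=v^I=1$ at the integers. Moreover, $F(x)>2(P_i-\one)$ on $[2i,2i+2)$ for $0\le i<T$, and $F(x)>2P_0$ for $x<0$. By \eqref{eq:bad},
\begin{equation}\label{eq:nodom}
F(x)\not\le F(2k)\qquad\text{whenever } x<2k \text{ and } 0\le k\le T.
\end{equation}

We show by induction that $\max X^k=2k$ for $k\le T$, which implies $\Theta(X^k)=\theta(2k)=-1/2$. Let $k<T$ and process $2k$ first, as the ordering rule allows. Its refined point is $2k+1$, because $F$ is affine on $[2k,2k+1]$. The first exploration trial is $2k+2$, and it is accepted by \eqref{eq:nodom}. No point generated in this iteration exceeds $2k+2$. By \eqref{eq:nodom} again, $2k+2$ is not deleted.

The set $\cL$ is a compact subset of $[0,\infty)$. On $[2i,2i+2]$, $0\le i<T$, we have $\|F-2P_i\|_\infty\le4$. For $x\in\cL$ with $x>2T$, we have $F(x)=2P_T+t\one$ with $-1/2\le t\le2\|P_T\|_\infty$. Thus $\|F\|_\infty\le4mN$ on $\cL$. Finally, replace $F$ by $x\mapsto F(\sqrt N x)/N$. This preserves $L$, divides all iterates by $\sqrt N$, and divides $\theta$ and $R$ by $N$.
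\end{proof}

\begin{remark}\label{rem:three}
FD need not even satisfy $E(X^k)\to0$ on strongly convex problems. On $\R^2$, take $f_1=\frac13\|x\|^2$ and $f_2=\frac13\|x-(1,0)\|^2$, with the parameters above, $\gamma\le2/3$ and $X^0=\{(\frac12,\frac14)\}$. For $a\in[0,1]$, refinement maps $(a,t)$ to $(a,t/3)$. The two unit exploration steps map $(a,t)$ to $(a/3,t/3)$ and $((a+2)/3,t/3)$. By induction,
\[
X^k=\big\{(\tfrac12,t_k),\,(\tfrac16,t_k/3),\,(\tfrac56,t_k/3)\big\},\qquad t_k=3^{-k}/4,\quad k\ge1.
\]
Indeed, the ordering rule selects $(\frac12,t_k)$, and its two exploration points delete the other two points before they are processed.
\end{remark}

\section{Sweeping Front Descent Algorithms}\label{sec:sfd}
Given a working list $\hat X$, a point $w$ and a margin $\rho\ge0$, the operation $\texttt{Insert}(w,\rho)$ does nothing if some $x'\in\hat X$ satisfies $F(x')\le F(w)+\rho\one$. Otherwise it \emph{accepts} $w$: it adds $w$ to $\hat X$ and deletes the points that $w$ dominates. The method is stated in Algorithm~\ref{alg}.

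\begin{algorithm}[htb]
\caption{\texttt{SweepingFrontDescent}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $F$, $X^0$, and the parameters $\alpha_0,\delta,\gamma,c_1,c_2$ of Section~\ref{sec:fd}.
\FOR{$k=0,1,\ldots$}
\STATE Choose $\sigma_k\ge0$ and $\rho_k\in(0,+\infty]$, and set $\hat X=X^k$.
\FORALL{$x\in X^k$, in any order, whether or not $x$ is still in $\hat X$}
\STATE Compute the refined point $z$ of $x$ and call $\texttt{Insert}(z,0)$.
\FORALL{nonempty $I\subseteq\{1,\ldots,m\}$ and integers $h\ge0$ with $\alpha_0\delta^h\|v^I(z)\|\ge\rho_k$}
\STATE Call $\texttt{Insert}(w,\rho_k)$ for the trial point $w=z+\alpha_0\delta^hv^I(z)$.
\ENDFOR
\ENDFOR
\STATE $X^{k+1}=\hat X$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The refinement step is that of FD. So are the exploration directions, except that the full index set is allowed, as in \cite{LM}. The exploration line search, however, continues after its first success. For small $\rho_k$, this sweep has $\cO(\log(1/\rho_k))$ trial points per direction. The choice $\rho_k=+\infty$ suspends exploration.

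The individual devices have precedents. The methods of \cite{CDLL,LL} also process all points of the list and may keep several trial points from one search. Acceptance with a margin is standard in direct multisearch and in archiving \cite{CDGR,SLCDT}.

\section{Convergence Analysis}\label{sec:conv}
From now on, $\{X^k\}$ is generated by Algorithm~\ref{alg}. We first quantify the progress made in one iteration, and then turn to the whole sequence.

\subsection{Analysis of a Single Iteration}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item After a call $\texttt{Insert}(w,\rho)$, every later list contains a point $x'$ with $F(x')\le F(w)+\rho\one$. The same holds with $\rho=0$ for any point $w$ that has belonged to a list.
\item All lists are finite and stable. Their points, and all refined points, belong to $\cL$.
\item Trial points accepted with the same margin $\rho$ have images in distinct $\rho$-cells. Moreover, $|X^{k+1}|-|X^k|$ is at most the number of trial points accepted at iteration $k$.
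\end{enumerate}
\end{lemma}
\begin{proof}
A point is deleted only when a point dominating it is added, which gives (a). Each sweep is finite, and \texttt{Insert} preserves stability. By (a), every list contains some $x'$ with $F(x')\le F(x_0)$, and such a point dominates all points outside $\cL$. Since refinement does not increase any objective, (b) follows.

If $w$ is accepted before $w'$, both with margin $\rho$, then (a) gives $F(w)\not\le F(w')+\rho\one$. Hence their cells differ. Finally, if the refined point $z$ of $x\in X^k$ differs from $x$, then $F(z)<F(x)$, so $x\notin X^{k+1}$. Thus each $x\in X^k$ contributes at most one of $x$ and $z$ to $X^{k+1}$.
\end{proof}

The next lemma is the usual Armijo estimate.

\begin{lemma}\label{lem:refine}
Let Assumption~\ref{ass}(a) hold. For each $\epsilon>0$ there is $\pi(\epsilon)>0$ with the following property. If $x\in X^k$, $\theta(x)<-\sigma_k$ and $\theta(x)\le-\epsilon$, then the refined point satisfies $F(z)\le F(x)-\pi(\epsilon)\one$. Under Assumption~\ref{ass}(b), all Armijo stepsizes are at least
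\[
\alpha_{\min}=\min\{\alpha_0,\,2\delta(1-\gamma)c_1/(c_2^2L)\},
\]
and one can take $\pi(\epsilon)=c\epsilon$ with $c=2\gamma c_1\alpha_{\min}$.
\end{lemma}
\begin{proof}
Let $\nu=\sqrt{2\epsilon}\le\|v(x)\|$ and $\xi=(1-\gamma)c_1\nu/c_2$. By uniform continuity of the gradients near $\cL$, there is $r>0$ such that $f_j(x'+u)\le f_j(x')+\nabla f_j(x')^\top u+\xi\|u\|$ for all $j$, $x'\in\cL$ and $\|u\|\le r$. By \eqref{eq:sdr}, $\xi\|d\|\le(1-\gamma)|\mathcal D(x,d)|$, so the Armijo test holds whenever $\alpha\|d\|\le r$. Thus the chosen stepsize satisfies $\alpha=\alpha_0$ or $\alpha c_2\|v(x)\|>\delta r$. Every objective then decreases by at least
\[
\gamma c_1\alpha\|v(x)\|^2\ge\gamma c_1\nu\min\{\alpha_0\nu,\delta r/c_2\}=:\pi(\epsilon).
\]
Under Assumption~\ref{ass}(b) we can take $r=2\xi/L$, which gives $\pi(\epsilon)=c\epsilon$. The choice $\epsilon=|\theta(x)|$ then gives $\alpha\ge\alpha_{\min}$.
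\end{proof}

We now turn to exploration. Fix a reference point $\zeta>F(z)$ and call $s_j=\zeta_j-f_j(z)$ the \emph{slacks}. The classical move for $\psi_\zeta$ is along $v^A(z)$, where $A$ indexes the small slacks \cite{DM}. But an objective outside $A$ with a large gradient can block this move after a tiny step. The following lemma shows that, for a suitable $I$, the largest relative gain in slack is much greater than every relative loss. Its proof adds and drops constraints as a dual active-set method does \cite{GI}. Set
\[
K=(26m)^{2^m}.
\]

\begin{lemma}\label{lem:balanced}
Let $z\in\R^n$ and $g_j=\nabla f_j(z)$. Let $s_1,\ldots,s_m>0$ and $\smin=\min_js_j$. Suppose that $\chi\ge K^m\smin$ and $d\in\R^n$ satisfy $g_j^\top d\le s_j-\chi$ for all $j$. Then there is a nonempty $I$ with $v^I(z)\ne0$ such that
\[
u=\frac{v^I(z)}{\|v^I(z)\|^2}\qquad\text{and}\qquad Q=\max_j\frac{-g_j^\top u}{s_j}
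\]
satisfy
\begin{equation}\label{eq:balanced}
\|u\|\le\frac{K\|d\|}{\chi},\qquad Q\ge\frac1{\smin},\qquad \frac{g_j^\top u}{s_j}\le\frac Q{8m}\quad\text{for all } j.
\end{equation}
\end{lemma}
\begin{proof}
For nonempty $I$, let $U^I=\{u: g_j^\top u\le-1\text{ for all } j\in I\}$. By \eqref{eq:dual}, every $u\in U^I$ satisfies $v^I(z)^\top u\ge1$. Hence, if $U^I\ne\emptyset$, then $v^I(z)\ne0$ and $u^I=v^I(z)/\|v^I(z)\|^2$ is the unique element of least norm in $U^I$.

At most $m-1$ slacks exceed $\smin$. Therefore one of the $m$ intervals $(K^i\smin,K^{i+1}\smin]$, $0\le i<m$, contains no slack. Write it as $(\tau,K\tau]$ and put $A=\{j: s_j\le\tau\}$. Then $\smin\le\tau$, $K\tau\le\chi$, and $s_j>K\tau$ for $j\notin A$.

Let $C_r=2(26m)^r$. We construct sets $I_r\supseteq A$ and vectors $w_r$ such that
\begin{equation}\label{eq:inv}
w_r\in U^{I_r},\qquad g_j^\top w_r\le\frac{C_rs_j}{K\tau}\quad\text{for all } j,\qquad \|w_r\|\le\frac{C_r\|d\|}{\chi}.
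\end{equation}
For $r=0$, take $I_0=A$ and $w_0=2d/\chi$. Then $g_j^\top w_0\le2s_j/(K\tau)-2$ for all $j$, which gives \eqref{eq:inv}.

Suppose that \eqref{eq:inv} holds for some $r\le2^m-2$, and note that $C_{r+1}\le K$. Let $u=u^{I_r}$, and let $Q$ be as in the statement. Since $\|u\|\le\|w_r\|$, the first inequality in \eqref{eq:balanced} holds. The second holds because $I_r$ contains an index of smallest slack. In particular, $\tau Q\ge1$. If the third holds too, we are done.

Otherwise, choose $i$ with $g_i^\top u>Qs_i/(8m)$. Then $i\notin I_r$, so $s_i>K\tau$. Define
\[
J=A\cup\{j\in I_r: g_j^\top u=-1\},\qquad I_{r+1}=J\cup\{i\},\qquad w_{r+1}=2w_r-tu,\qquad t=\frac{24mC_r}{K\tau Q}.
\]
Since $24mC_r\le K$, we have $t\le t\tau Q\le1$. We check \eqref{eq:inv} for $r+1$.
\begin{itemize}
\item For $j\in A$ we have $-g_j^\top u\le Qs_j\le\tau Q$, and for $j\in J\setminus A$ we have $-g_j^\top u=1\le\tau Q$. Hence $g_j^\top w_{r+1}\le-2+t\tau Q\le-1$ for all $j\in J$.
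\item For the new index, $g_i^\top w_{r+1}\le(2C_r-3C_r)s_i/(K\tau)\le-1$.
\item For every $j$, $g_j^\top w_{r+1}\le2C_rs_j/(K\tau)+tQs_j=(2+24m)C_rs_j/(K\tau)\le C_{r+1}s_j/(K\tau)$.
\item Finally, $\|w_{r+1}\|\le2\|w_r\|+\|u\|\le3\|w_r\|$.
\end{itemize}

The set $J\subseteq I_r$ contains all constraints of $U^{I_r}$ that are active at $u$. By convexity, $u$ is therefore also the unique element of least norm in $U^J$. Since $U^{I_{r+1}}\subseteq U^J\setminus\{u\}$, we get $\|u^{I_{r+1}}\|>\|u^{I_r}\|$, so the sets $I_r$ are distinct. There are only $2^m-1$ nonempty index sets. The construction must thus stop, with \eqref{eq:balanced} satisfied, at some $r\le2^m-2$.
\end{proof}

The algorithm does not need to identify $I$, since it tries all subsets. The product of the slacks is the hypervolume of the single point $z$ relative to $\zeta$, and we can now show that it grows by a fixed factor.

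\begin{proposition}\label{prop:volume}
Let $z$ be a refined point of iteration $k$. Let $\zeta>F(z)$, $s=\zeta-F(z)$ and $\smin=\min_j s_j$. Suppose that
\[
|\theta_\zeta(z)|\ge16mK^m\bar L\,\smin\qquad\text{and}\qquad\rho_k\le\frac{\delta\smin}{16mG}.
\]
Then some $x^+\in X^{k+1}$ satisfies $F(x^+)<\zeta$ and
\[
\prod_{j=1}^m\big(\zeta_j-f_j(x^+)\big)\ge e^{\delta/3}\prod_{j=1}^m\big(\zeta_j-f_j(z)\big).
\]
\end{proposition}
\begin{proof}
Let $\chi=|\theta_\zeta(z)|$ and $g_j=\nabla f_j(z)$, and let $d$ solve \eqref{eq:thetay} for $x=z$ and $y=\zeta$. Since $\psi_\zeta(z)=-\smin$, we have $g_j^\top d\le s_j-\chi$ for all $j$. The objective of \eqref{eq:thetay} is $1$-strongly convex and vanishes at $0$, so $\|d\|^2\le2\chi$. Let $I$, $u$ and $Q$ be given by Lemma~\ref{lem:balanced}. Then $\|u\|^2\le2K^2/\chi$. Since $m\ge2$, this yields
\begin{equation}\label{eq:small}
\bar L\,\smin\|u\|^2\le\frac1{8m}.
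\end{equation}

Write the trial steps along $v^I(z)$ as
\[
\alpha_0\delta^hv^I(z)=\frac{\omega_h}Q\,u,\qquad \omega_h=\frac{\alpha_0\delta^hQ}{\|u\|^2}.
\]
By \eqref{eq:small}, $Q\ge1/\smin$ and $\alpha_0\ge1/\bar L$, we have $\omega_0>1$. Hence some $\omega=\omega_h$ lies in $(\delta,1]$. Since $Q\le G\|u\|/\smin$, the corresponding step has length at least $\delta\smin/G\ge\rho_k$. Thus $w=z+\omega u/Q$ is a trial point. By Lemma~\ref{lem:basic}(a), some $x^+\in X^{k+1}$ has $F(x^+)\le F(w)+\rho_k\one$.

Both $\rho_k$ and the second-order term $\frac L2\omega^2\|u\|^2/Q^2$ are at most $\omega\smin/(16m)$, the latter by \eqref{eq:small}. The descent lemma therefore gives
\[
\frac{\zeta_j-f_j(x^+)}{s_j}\ge1-\omega\frac{g_j^\top u}{Qs_j}-\frac\omega{8m}.
\]
By \eqref{eq:balanced}, the right-hand side is at least $1-\omega/(4m)>0$ for every $j$. It is at least $1+7\omega/8$ for an index attaining $Q$. The product of the ratios is thus at least
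\[
\Big(1+\frac{7\omega}8\Big)\Big(1-\frac\omega4\Big)\ge1+\frac{13\omega}{32}\ge e^{\omega/3}\ge e^{\delta/3}.
\]
The middle inequality holds at $\omega=0$ and $\omega=1$, and hence on $[0,1]$ by convexity.
\end{proof}

\subsection{Convergence and Complexity Results for the Sequence of Sets}
We begin by checking that the guarantees of Theorem~\ref{thm:old} are preserved.

\begin{proposition}\label{prop:old}
Let Assumption~\ref{ass}(a) hold. For any processing order and any margins, at most $(1+R/\pi(\epsilon))^m$ iterations satisfy both $\Theta(X^k)\le-\epsilon$ and $\Theta(X^k)<-\sigma_k$. In particular, Theorem~\ref{thm:old} holds for SFD without the ordering rule.
\end{proposition}
\begin{proof}
At each such iteration, choose $x^k\in X^k$ with $\theta(x^k)=\Theta(X^k)$. Let $k<k'$ be two of these iterations. By Lemmas~\ref{lem:basic} and~\ref{lem:refine}, some $x'\in X^{k'}$ has $F(x')\le F(x^k)-\pi(\epsilon)\one$. Since $x'$ does not dominate $x^{k'}$, the vectors $F(x^k)$ and $F(x^{k'})$ lie in distinct $\pi(\epsilon)$-cells.
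\end{proof}

The next theorem says that SFD behaves like a gradient method on each $\psi_y$, although it never uses $y$. The integral in the statement is the time that the equation $\dot\Delta=-\varphi(\Delta)$ takes to go from $R$ to $\epsilon/2$. Set
\[
q=16m^2K^m\bar L,\qquad M=16mq/\delta.
\]

\begin{theorem}\label{thm:master}
Let $y\in\R^m$, $\epsilon>0$ and $\bar k$ be such that $\Delta_y>\epsilon$ on $X^{\bar k}$. Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\varphi(t)\le t$. Suppose that $|\theta_y(z)|\ge\varphi(\Delta_y(z))$ for all refined points $z$ of the iterations $k<\bar k$. Then
\[
\#\Big\{k<\bar k:\ \rho_k\le\frac{\varphi(\epsilon/2)}{MG}\Big\}\le M\int_{\epsilon/2}^R\frac{dt}{\varphi(t)}.
\]
\end{theorem}
\begin{proof}
Shift $y$ along $\one$ so that $\psi_y=\Delta_y$, and let $\Omega=\{x\in\cL:\psi_y(x)>\epsilon\}$. By Lemma~\ref{lem:basic}, $\Omega$ contains $X^0,\ldots,X^{\bar k}$ and all refined points of the iterations $k<\bar k$. In particular, $\epsilon<R$. For $x\in\Omega$, define
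\[
\Psi(x)=\min_{t>\psi_y(x)}\Big\{H(t)-\sum_{j=1}^m\log\big(y_j+t-f_j(x)\big)\Big\},\qquad H(t)=2q\int_{\epsilon/2}^{t/2}\frac{d\tau}{\varphi(\tau)}.
\]
Since $H(t)\ge2q\log(t/\epsilon)$ for $t\ge\epsilon$ and $q>m$, the expression in braces tends to $+\infty$ at both ends of the interval. The minimum is therefore attained.

Let $t$ be a minimizer and $s_j=y_j+t-f_j(x)$. The optimality condition reads $\sum_j1/s_j=q/\varphi(t/2)$, so
\begin{equation}\label{eq:slack}
\frac{\varphi(t/2)}q\le\smin\le\frac{m\,\varphi(t/2)}q\le\frac t2.
\end{equation}
As $\smin=t-\psi_y(x)$, it follows that
\begin{equation}\label{eq:t}
\epsilon<\psi_y(x)<t\le2\psi_y(x)\le2R.
\end{equation}

On $\Omega$, the inequality $F(x')\le F(x)$ implies $\Psi(x')\le\Psi(x)$. Hence $\Psi_k=\min_{X^k}\Psi$ is nonincreasing for $k\le\bar k$. Consider an iteration $k$ counted in the statement, and let $z$ be the refined point of a point attaining $\Psi_k$. Then $\Psi(z)\le\Psi_k$. Let $t$ attain $\Psi(z)$ and put $\zeta=y+t\one$. By \eqref{eq:slack} and \eqref{eq:t}, applied at $z$,
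\[
|\theta_\zeta(z)|=|\theta_y(z)|\ge\varphi(t/2)\ge\frac qm\smin,\qquad \rho_k\le\frac{\varphi(t/2)}{MG}\le\frac{\delta\smin}{16mG}.
\]
Proposition~\ref{prop:volume} applies and provides $x^+\in X^{k+1}$. Using the same $t$ in the definition of $\Psi(x^+)$, we obtain $\Psi_{k+1}\le\Psi_k-\delta/3$.

It remains to bound the total decrease. Let $x,x'\in\Omega$. For $x$ use the feasible value $t=2R$, whose slacks satisfy $s_j\ge R$. For $x'$ use a minimizer $t'$. By \eqref{eq:t}, $H(t')>0$, and the slacks of $x'$ satisfy $s_j'\le s_j+R\le2s_j$. Let $\mathcal I$ be the integral in the statement, so that $\mathcal I\ge\log(2R/\epsilon)\ge\log2$. Then
\[
\Psi(x)-\Psi(x')\le H(2R)+m\log2\le(2q+m)\mathcal I\le3q\mathcal I.
\]
The number of counted iterations is thus at most $9q\mathcal I/\delta\le M\mathcal I$.
\end{proof}

In Proposition~\ref{prop:lower}, exploration supplies a new nonstationary point at every iteration. The following schedule prevents this by letting refinement finish periodically. It requires no problem constants.

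\begin{definition}
Given positive numbers $\bar\rho_0,\bar\rho_1,\ldots$, the \emph{staged schedule} runs stages $i=0,1,\ldots$ with $\sigma_k=2^{-i}$. Stage $i$ first performs $2^i$ iterations with $\rho_k=\bar\rho_i$. It then performs iterations with $\rho_k=+\infty$ for as long as $\Theta(X^k)<-2^{-i}$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and run SFD with the staged schedule and any processing order. Let $B=1+R/c$, with $c$ as in Lemma~\ref{lem:refine}, and let $\epsilon\in(0,1]$.
\begin{enumerate}[(i)]
\item We have $\Theta(X^k)\to0$, and $\Theta(X^k)>-\epsilon$ for some $k\le4B/\epsilon$.
\item If $\bar\rho_i\le2^{-i}$, then for every $y\in\R^m$ a refined point $z$ with $\theta_y(z)>-\epsilon$ is generated within $\cO(1/\epsilon)$ iterations, uniformly in $y$.
\item If the problem has growth exponent $p>1$ and $\bar\rho_i\le2^{-ip/(p-1)}$, then $E(X^k)=\cO(k^{-1/(p-1)})$. For convex objectives, the rate is $\cO(1/k)$.
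\item If the problem has growth exponent $1$ and $\bar\rho_i\le2^{-2^i}$, then for all $k\ge B$
\[
E(X^k)\le2\max\Big\{R,\frac{MG}\mu\Big\}\exp\Big(-\frac{\mu k}{4BM}\Big).
\]
\end{enumerate}
In (iii) and (iv), $|\Theta(X^k)|$ and $V^*-V(X^k)$ obey the same bounds up to constant factors. For strongly convex objectives, the schedule in (iv) makes $X^k$ converge linearly to $\mathcal P$ in the Hausdorff distance.
\end{theorem}
\begin{proof}
We first bound the length of stage $i$. Let $\sigma=2^{-i}$, and suppose that iterations $k',\ldots,k'+T-1$ of this stage have $\rho_k=+\infty$. Consider $k'<k\le k'+T-1$ and $x\in X^k$ with $\theta(x)<-\sigma$. Then $x\notin X^{k-1}$, since otherwise $x$ would have been refined and would be dominated by a point of $X^k$. Iteration $k-1$ has no trial points, so $x$ is the refined point of some $x'\in X^{k-1}$ with $\theta(x')<-\sigma$.

Since $\Theta(X^{k'+T-1})<-\sigma$, tracing back gives a chain of $T$ consecutive refinement steps within $\cL$, the last of them in iteration $k'+T-1$. By Lemma~\ref{lem:refine}, each lowers $f_1$ by at least $c\sigma$. Hence $T\le2^iR/c$, and stage $i$ has at most $B2^i$ iterations. If $k_i$ denotes the first iteration of stage $i$, then
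\begin{equation}\label{eq:stages}
k_i\le B(2^i-1),\qquad \Theta(X^{k_{i+1}})\ge-2^{-i}.
\end{equation}

(i) All stages are finite, so $\sigma_k\to0$, and Proposition~\ref{prop:old} gives $\Theta(X^k)\to0$. The least $i$ with $2^{-i}<\epsilon$ satisfies $2^i\le2/\epsilon$. By \eqref{eq:stages}, the index $k=k_{i+1}$ has the required properties.

(ii) Suppose that $|\theta_y(z)|\ge\epsilon$ for all refined points of the iterations $k\le k_{i+1}$. Refinement does not increase $\Delta_y$, so Lemma~\ref{lem:E} gives $\Delta_y\ge\epsilon/\bar L$ on $X^{k_{i+1}}$. Apply Theorem~\ref{thm:master} with $\bar k=k_{i+1}$, accuracy $\epsilon/(2\bar L)$ and $\varphi(t)=\min\{t,\epsilon\}$. Either $\bar\rho_i$ violates the margin condition, or the first $2^i$ iterations of stage $i$ are all counted. Thus
\[
2^i<\frac{4\bar LMG}\epsilon\qquad\text{or}\qquad 2^i\le M\Big(\log(4\bar L)+\frac R\epsilon\Big).
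\]
Both inequalities fail for some $i$ with $2^i=\cO(1/\epsilon)$ that does not depend on $y$. The claim follows from \eqref{eq:stages}.

(iii) and (iv). Let $k\ge B$. Then $k\ge k_1$, so $k_{i+1}\le k<k_{i+2}$ for some $i\ge0$, and \eqref{eq:stages} gives $2^i>k/(4B)$. Take any $\eta$ with $0<\eta<E(X^k)$. By \eqref{eq:E}, there is $y$ with $\Delta_y>\eta$ on $X^k$. Apply Theorem~\ref{thm:master} with accuracy $\eta$ and $\varphi(t)=\min\{t,\mu t^p\}$, which equals $\mu t^p$ on $(0,R]$. As above,
\begin{equation}\label{eq:alt}
\mu(\eta/2)^p<MG\bar\rho_i\qquad\text{or}\qquad2^i\le\frac M\mu\int_{\eta/2}^Rt^{-p}\,dt.
\end{equation}
For $p>1$, each alternative gives $\eta=\cO(2^{-i/(p-1)})$. For $p=1$, they give $\eta<2MG\,2^{-2^i}/\mu$ or $\eta\le2R\exp(-\mu2^i/M)$, and we note that $\mu/M\le\log2$. Letting $\eta\uparrow E(X^k)$ proves (iii) and (iv). The remaining claims follow from Lemmas~\ref{lem:E} and~\ref{lem:growth}.
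\end{proof}

\begin{remark}
The constant in (i) depends only on $L$, $R$ and the line search parameters. On the instances of Proposition~\ref{prop:lower}, SFD therefore needs $\cO(m/\epsilon)$ iterations, whereas FD needs $(2\epsilon)^{-m}$. By \eqref{eq:stages}, returning the list of the last completed stage gives $|\Theta|\le4B/k$ for every budget of $k\ge B$ iterations. Without a growth condition, our bound on the \emph{total} number of iterations with $\Theta(X^k)\le-\epsilon$ remains $\cO(\epsilon^{-m})$. Under (iv), that number is $\cO(\log(1/\epsilon))$.
\end{remark}

\begin{remark}
The single choice $\bar\rho_i=4^{-2^i}$ gives the nonconvex, convex and strongly convex rates at once. The pauses are needed only for the iteration bound in (i): the proofs of (ii)--(iv) remain valid if they are omitted.
\end{remark}

As in \cite{LMP}, the bounds above count iterations, each of which scans a whole list. Our last result shows that slowly decreasing margins also control the size of the lists and the total work.

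\begin{proposition}\label{prop:size}
Let the problem have growth exponent $1$. Run SFD with any $\sigma_k\ge0$ and with $\rho_k=2^{-i}$ for $i^3\le k<(i+1)^3$. For every $\epsilon\in(0,\frac12]$ there is $k=\cO(\log^3(1/\epsilon))$ such that
\[
E(X^k)\le\epsilon,\qquad|\Theta(X^k)|\le\epsilon,\qquad|X^k|=\cO(\epsilon^{1-m}).
\]
Computing $X^k$ takes $\cO(\epsilon^{1-m}\log^3(1/\epsilon))$ evaluations of $F$ and its Jacobian.
\end{proposition}
\begin{proof}
Call the iterations with margin $2^{-i}$ \emph{block} $i$. There are more than $i^2$ of them. Put $\eta_i=2MG\,2^{-i}/\mu$. If $E(X^{(i+1)^3})>\eta_i$, then Theorem~\ref{thm:master} with $\varphi(t)=\mu t$ gives $i^2\le(M/\mu)\log(2R/\eta_i)$, which is false for large $i$. Hence there is an integer $C$ such that $E(X^{i^3})\le C2^{-i}$ for all $i$.

Let $\rho=2^{-i}$, and let $w$ and $w'$ be trial points accepted in block $i$. Some $x\in X^{i^3}$ has $F(x)\le F(w')+C\rho\one$. If $F(w)\ge F(w')+C\rho\one$, then $w$ would have been rejected, by Lemma~\ref{lem:basic}(a). So the cells of $F(w)$ and $F(w')$ cannot differ by a translation $\ell\rho\one$ with $\ell\ge C+1$.

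Together with Lemma~\ref{lem:basic}(c), this shows that each line of $\rho$-cells in the direction $\one$ receives at most $C+1$ accepted points during block $i$. There are at most $m(1+R/\rho)^{m-1}$ such lines. Summing over the blocks gives $|X^k|=\cO(2^{i(m-1)})$ for $k\le(i+1)^3$.

By Lemma~\ref{lem:refine}, a refinement costs $\cO(1)$ evaluations. Block $i\ge1$ has $\cO(i^2)$ iterations, and the sweeps in each cost $\cO(i)$ evaluations per point. The total up to block $i$ is thus $\cO(i^32^{i(m-1)})$. Take $k=i^3$ for the least $i$ with $\bar LC2^{-i}\le\epsilon$, and apply Lemma~\ref{lem:E}.
\end{proof}

\begin{remark}
The order $\epsilon^{1-m}$ cannot be improved. On $\R^m$, let $f_j(x)=\frac12\|x-e_j\|^2$, where the $e_j$ are the unit vectors. Each point $x'$ of the simplex $\Sigma=\{x':\one^\top x'=1,\ x'\ge\one/(2m)\}$ minimizes $\sum_jx_j'f_j$. Hence $F(x)\le F(x')+\epsilon\one$ implies $\|F(x)-F(x')\|_\infty\le2m\epsilon$. Since $f_i(x')-f_j(x')=x_j'-x_i'$, one point $x$ covers only a subset of $\Sigma$ of diameter $\cO(\epsilon)$. Thus $E(X)\le\epsilon$ requires $|X|=\Omega(\epsilon^{1-m})$. The work in Proposition~\ref{prop:size} is therefore optimal up to logarithms among methods that evaluate every point they return.
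\end{remark}

\section{Conclusions}\label{sec:concl}
The bound $\cO(\epsilon^{-m})$ is exact for Front Descent, but it is not a limitation of its search directions. With swept stepsizes and scheduled exploration, the same directions give the bound $\cO(\epsilon^{-1})$ for nonconvex problems. Under a Polyak--{\L}ojasiewicz condition, they give linear convergence to the whole front.

Two limitations remain. First, although the exponents in Theorem~\ref{thm:main} do not depend on $m$, the constant $M$ in parts (ii)--(iv) is doubly exponential in $m$. We do not know how far the constant in Lemma~\ref{lem:balanced} can be reduced. Second, our results are purely theoretical, and the practical cost of sweeping has yet to be compared with that of the original line search.

\begin{thebibliography}{99}\small

\bibitem{BDK} E.~Bergou, Y.~Diouane, and V.~Kungurtsev, \emph{Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure}, Optim. Lett., 15 (2021).

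\bibitem{CLLS} G.~Cocchi, G.~Liuzzi, S.~Lucidi, and M.~Sciandrone, \emph{On the convergence of steepest descent methods for multiobjective optimization}, Comput. Optim. Appl., 77 (2020).

\bibitem{CDLL} A.~Cristofari, M.~De Santis, S.~Lucidi, and G.~Liuzzi, \emph{Worst-case complexity of high-order algorithms for Pareto-front reconstruction}, arXiv:2506.11929, 2025.

\bibitem{CDGR} A.~L. Cust\'odio, Y.~Diouane, R.~Garmanjani, and E.~Riccietti, \emph{Worst-case complexity bounds of directional direct-search methods for multiobjective optimization}, J. Optim. Theory Appl., 188 (2021).

\bibitem{DM} V.~F. Demyanov and V.~N. Malozemov, \emph{Introduction to Minimax}, Wiley, 1974.

\bibitem{FS} J.~Fliege and B.~F. Svaiter, \emph{Steepest descent methods for multicriteria optimization}, Math. Methods Oper. Res., 51 (2000).

\bibitem{FVV} J.~Fliege, A.~I.~F. Vaz, and L.~N. Vicente, \emph{Complexity of gradient descent for multiobjective optimization}, Optim. Methods Softw., 34 (2019).

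\bibitem{GI} D.~Goldfarb and A.~Idnani, \emph{A numerically stable dual method for solving strictly convex quadratic programs}, Math. Program., 27 (1983).

\bibitem{Hua} P.~Huard, \emph{Resolution of mathematical programming with nonlinear constraints by the method of centres}, in Nonlinear Programming, J.~Abadie, ed., North-Holland, 1967.

\bibitem{Kar} N.~Karmarkar, \emph{A new polynomial-time algorithm for linear programming}, Combinatorica, 4 (1984).

\bibitem{LM} M.~Lapucci and P.~Mansueto, \emph{Improved front steepest descent for multi-objective optimization}, Oper. Res. Lett., 51 (2023).

\bibitem{LMP} M.~Lapucci, P.~Mansueto, and D.~Pucci, \emph{Effective front-descent algorithms with convergence guarantees}, arXiv:2405.08450, 2024.

\bibitem{LAC} K.~Liu, P.-A. Absil, and J.~Chen, \emph{MPFA: A Pareto front approximation method for Riemannian bi-objective optimization}, arXiv:2609.09857, 2026.

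\bibitem{LL} G.~Liuzzi and S.~Lucidi, \emph{Worst-case complexity analysis of derivative-free methods for multi-objective optimization}, arXiv:2505.17594, 2025.

\bibitem{Man} P.~Mansueto, \emph{A nonmonotone front descent method for bound-constrained multi-objective optimization}, arXiv:2509.02409, 2025.

\bibitem{Pol} E.~Polak, \emph{Optimization: Algorithms and Consistent Approximations}, Springer, 1997.

\bibitem{SLCDT} O.~Sch\"utze, M.~Laumanns, C.~A. Coello Coello, M.~Dellnitz, and E.-G. Talbi, \emph{Convergence of stochastic search algorithms to finite size Pareto set approximations}, J. Global Optim., 41 (2008).

\bibitem{ZTLFG} E.~Zitzler, L.~Thiele, M.~Laumanns, C.~M. Fonseca, and V.~Grunert da Fonseca, \emph{Performance assessment of multiobjective optimizers: an analysis and review}, IEEE Trans. Evol. Comput., 7 (2003).

\end{thebibliography}
\end{document}
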